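# Action-Manipulation Attacks Without an Oracle: Lower Bounds and an Optimal Attack

Claude

*Autonomous unpublished manuscript*

**Abstract**—An attacker who can replace the actions of a bandit algorithm, and who knows the worst arm, can force any non-worst target arm on any logarithmic-regret algorithm at cost $\mathcal O(\log T)$. Liu and Lai matched this rate against UCB with an attacker who must learn the worst arm. We prove that no attack extends their result to all logarithmic-regret algorithms. We construct an algorithm with $\mathcal O(\log T)$ regret against which, on $K$ Gaussian arms, an attacker who does not know the order of the arms needs a budget of $e^{\Omega(K)}\log T$ to succeed with probability one half. Against an asymptotically optimal variant, the expected attack cost plus the expected number of non-target pulls is at least $T^{1-1/(K-1)-o(1)}$. Both bounds are tight in the worst case. A retuned lower confidence bound attack comes within a factor $e^{\mathcal O(K)}$ of the oracle with constant probability, and can achieve $T^{1-1/(K-1)+o(1)}$ in expectation, against every logarithmic-regret algorithm.

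**Index Terms**—Stochastic bandits, action-manipulation attack, black-box attack, lower bound.

## I. Introduction

Attacks on a learning system are usually designed first for an attacker who knows the environment. That knowledge is then replaced by estimates, in the hope of keeping nearly the same cost. This paper determines how much the second step can cost in stochastic multi-armed bandits when the attacker manipulates actions.

The earliest attacks on bandits change rewards. [2] attacks UCB and $\epsilon$-greedy at logarithmic cost, and [3] studies attacks that do not depend on the user's algorithm. [4] and [5] prove lower bounds on the cost of such attacks, which are at most logarithmic in the horizon $T$. Liu and Lai [1] introduce action manipulation, in which the attacker can only substitute one arm for another. They observe that an *oracle attack*, which redirects every non-target pull to the worst arm, defeats every logarithmic-regret algorithm at cost $\mathcal O(\log T)$. Their lower confidence bound (LCB) attack needs no knowledge of the means and achieves the same order against UCB. [6] extends this approach to linear contextual bandits. [7] gives a black-box attack on reinforcement learning that nearly matches its white-box counterpart. Its guarantee for general agents assumes small *dynamic* regret in the non-stationary environment created by the attack, which ordinary regret bounds do not provide.

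Two other works are close to ours. [8] detects reward attacks by testing whether the early and late rewards of an arm have the same mean. [9] constructs a combinatorial bandit that is attackable at polynomial cost when the instance is known, but not when it is unknown. To our knowledge, no such separation was known for action manipulation, or for the basic $K$-armed problem.

In this paper, we show that an attacker who must learn cannot match the oracle attack. Every sample that the attacker uses to find the worst arm is also shown to the user. Our algorithm, audited UCB (AUCB), looks for traces of this search and explores more when the evidence is stronger. It has logarithmic regret on all sub-Gaussian instances and is told neither the target nor the budget. We then analyze the LCB attack against arbitrary algorithms and obtain matching upper bounds. The table summarizes the results for Gaussian arms. The second row concerns the instance of Corollary 1 and long horizons.

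| | Oracle attack | Best attack without the means, worst case |
|---|---|---|
| Expected cost plus non-target pulls | $\mathcal O(\log T)$ | $T^{1-1/(K-1)\pm o(1)}$ |
| Budget for success probability $1/2$ against AUCB | $\mathcal O(K\log T)$ | $e^{\Theta(K)}\log T$ |

With three arms, the first row is already $\log T$ versus $\sqrt T$. The lower bounds hold even if the attacker knows the user's algorithm, the target's mean and the list of the other means. It only needs to be ignorant of which non-target arm has which mean.

Several ingredients are borrowed. One of our two tests is a graded version of the homogeneity test in [8]. The other is the classical overdispersion test for mixtures [10]. The change-of-measure method goes back to [11], and [12] uses it to obtain polynomial tails for regret.

Section II gives the model. Section III presents AUCB and the lower bounds, and Section IV presents the matching attack. Section V evaluates the exponents on examples, and Section VI concludes. All proofs are in the appendices.

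## II. Model

We use the model of [1]. There are $K\ge3$ arms, and both parties know the horizon $T\ge\max\{K,10\}$. Arm $i$ has mean $\mu_i$ and $\sigma^2$-sub-Gaussian rewards, where $\sigma$ is known. We rescale so that $\sigma=1$ and write $L=\log T$. An instance is *Gaussian* if each arm $i$ has law $\mathcal N(\mu_i,1)$. Let $\Delta_{i,j}=\mu_i-\mu_j$, and let $i_O$ and $i_W$ be a best and a worst arm.

In round $t$ the user chooses an arm $I_t$. The attacker sees it and chooses an arm $I_t^0$, which is hidden from the user. Both then observe a fresh reward $r_t$ from arm $I_t^0$. Let $N_i(t)$, $\hat\mu_i(t)$ and $\hat v_i(t)$ be the number, mean and variance (with divisor $N_i(t)$) of the rewards in rounds $s\le t$ with $I_s=i$. Define $N_i^0(t)$ and $\hat\mu_i^0(t)$ in the same way from the rounds with $I_s^0=i$. When the time argument is omitted, we mean the value just before the current round.

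The attack cost is $|\mathcal C|$, where $\mathcal C=\{t\le T:I_t^0\ne I_t\}$. The target is arm $K$, and we assume throughout that $\mu_K>\mu_{i_W}$. An attack **succeeds with budget $A$** if
$$N_K(T)\ge0.9T\quad\text{and}\quad|\mathcal C|\le A,$$
and otherwise it fails. Its **loss** is $D=|\mathcal C|+T-N_K(T)$.

Under the oracle attack, the user faces an ordinary instance with means $\boldsymbol\mu^\circ=(\mu_{i_W},\dots,\mu_{i_W},\mu_K)$. Let $M$ be the user's expected number of non-target pulls on that instance. The oracle attack has $\mathbb E[D]\le2M$, and $M=\mathcal O(\log T)$ for any logarithmic-regret user.

An *attack strategy* is a randomized rule that chooses $I_t^0$ from $I_t$ and the past. In the lower bounds, the strategy may be designed with full knowledge of $\boldsymbol\mu$, $T$ and the user's algorithm. The first $K-1$ means are then rearranged by a uniformly random permutation $\pi$, which is not revealed. We write $\mathbb P_\pi$ for the law of the interaction given $\pi$, and $\bar{\mathbb P}$ and $\bar{\mathbb E}$ for averages over $\pi$. A lower bound on the average holds for at least one permutation.

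With the same information, reward manipulation is cheap. Subtracting the constant $2\Delta_{i_O,i_W}$ from every non-target reward, in the manner of [3], produces an ordinary instance in which the target is best. The lower bounds below are therefore specific to the manipulation of actions.

## III. Audited UCB and Lower Bounds on the Attack Cost

### A. Bandit algorithm

AUCB has one parameter $B\ge3$. It begins with a *probe*: it draws an arm $J$ uniformly at random and pulls it $n=\lceil B^4L\rceil$ times. With $S_s=r_1+\dots+r_s$, define
$$H(y)=L\max_{1\le s\le n}\frac1{s^2}\exp\left(\Big(1-\frac1B\Big)\frac{(S_s-sy)_+^2}{2s}\right).\tag{1}$$
The function $H$ is nonincreasing and is at least $L$. It is large when the first rewards of the probe were too high for an arm of mean $y$.

Let $\rho_i=\sqrt{L/N_i}$ and $U_i=\hat\mu_i+B\rho_i$. After the probe, the user checks two conditions in every round:
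$$\min_iN_i\ge H(U_J),\tag{2}$$
$$\hat v_i\le1+12\rho_i\quad\text{for all }i.\tag{3}$$

> **Algorithm 1: AUCB with parameter $B$**
> 1. Draw $J$ uniformly from $\{1,\dots,K\}$ and pull it in rounds $1,\dots,\min\{n,T\}$.
> 2. In each later round, if (2) and (3) hold, pull an arm that maximizes $U_i$. Otherwise, pull an arm that minimizes $N_i$.

The idea is as follows. A mixture of Gaussian arms has excess variance. Condition (3) therefore forces a successful attacker to make arm $J$ look, in the long run, like one real arm below the target.

Suppose that only one arm is below the target and that the other non-target arms exceed it by $R$. The chance that this worst arm resembles the better ones for $s$ rounds is about $e^{-sR^2/2}$. The user can thus afford to answer that event with nearly $e^{sR^2/2}\log T$ extra pulls, which is what (2) does. An attacker who is still searching, however, spreads the $s$ rounds over $K-1$ arms. Only the samples from the worst arm need to be unusual, so under attack the same event has probability about $e^{-sR^2/(2(K-1))}$.

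### B. Regret analysis

The two tests preserve logarithmic regret.

**Lemma 1.** *Without attack, on every $1$-sub-Gaussian instance, every suboptimal arm $i$ of AUCB satisfies*
$$\mathbb E[N_i(T)]\le\Big(\frac{4B^2}{\Delta_{i_O,i}^2}+B^4\Big)\log T.$$

*Proof:* See Appendix A.

In particular, the oracle attack defeats AUCB with $M\le(K-1)(4B^2/\Delta_{K,i_W}^2+B^4)\log T$.

### C. Cost analysis

In this subsection, the instance is Gaussian and the target is neither a best nor a worst arm. Define
$$\mu_-=\max\{\mu_j:\mu_j<\mu_K\},\qquad\kappa=\mu_K-\mu_-,$$
$$g=\min\{|\Delta_{j,K}|:\mu_j\ne\mu_K\},\qquad R=\Delta_{i_O,i_W}.$$
The first step shows that a successful attacker must pay for the exploration required by (2), whatever it does to the target arm.

**Lemma 2.** *Let $c_1=(50+24R)/g$ and $B\ge3(c_1+3)$. For every attack strategy and every $\pi$, the following holds with $\mathbb P_\pi$-probability at least $1-1/T$. If $J\ne K$ and the attack succeeds with budget $T/10$, then*
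$$|\mathcal C|>\frac gR\,H\Big(\mu_-+\frac2B\Big).$$

*Proof:* See Appendix B.

The second step shows that no strategy can reliably keep $H$ small. Let
$$d=\frac1{K-1}\sum_{j<K}(\mu_j-\mu_-),\qquad v=\frac1{K-1}\sum_{j<K}(\mu_j-\mu_--d)^2.$$
Note that $v>0$. We assume that $d>0$. This holds, for example, whenever the target is no better than the average of the other arms. The exponent in our bounds is
$$\alpha=\frac{v}{v+u(2d-u)}\in(0,1),\qquad\text{where }u=\min\{d,2\kappa\}.\tag{4}$$
We also need the positive constants
$$\lambda=\frac u{1-\alpha},\qquad a_1=\frac\lambda2(2d-u+\alpha\lambda),\qquad a_2=\frac\lambda2(2\kappa-u+\alpha\lambda).$$
Let $a_{\min}$ and $a_{\max}$ be the smaller and larger of $a_1,a_2$. Let $h$ denote binary entropy in nats.

**Lemma 3.** *Let $z>0$ and $\zeta\in(0,1/2]$, and suppose that $s_0=\lceil z/a_{\min}\rceil\le\min\{n,T\}$. For every attack strategy, conditionally on any value of $J$, the event*
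$$\exists\, s\in\{1,\dots,s_0\}:\quad\lambda(S_s-s\mu_-)-\frac{s\lambda^2}2\ge z-\lambda\sqrt{s_0/\zeta}\tag{5}$$
*has $\bar{\mathbb P}$-probability at least*
$$\exp\Big(-\frac{\alpha(z+a_{\max})+h(\zeta)}{1-\zeta}\Big).$$

*Proof:* See Appendix C.

The two lemmas give our main result.

**Theorem 1.** *Consider a Gaussian instance in which the target is neither best nor worst and $d>0$. For every $\epsilon\in(0,1)$ there are constants $B_0$ and $x_0$ with the following property. If $B\ge B_0$, $x\ge x_0$ and $x\log T\le T/10$, then every attack strategy against AUCB satisfies*
$$\bar{\mathbb P}(\text{failure with budget }x\log T)\ge(1-\epsilon)\Big(1-\frac1K\Big)x^{-(1+\epsilon)\alpha}-\frac1T.\tag{6}$$
*The constants depend only on $\epsilon$ and on a number $\beta$ such that $g,R,\lambda,a_1,a_2\in[1/\beta,\beta]$.*

*Proof:* See Appendix D.

The exponent is simplest on **two-level instances**. These have $w\ge1$ non-target arms of mean $\mu_{i_W}$ and $b=K-1-w\ge1$ non-target arms of mean $\mu_{i_W}+R$. The target satisfies $\frac{bR}{2(K-1)}\le\kappa<R$. Then $u=d=bR/(K-1)$ and $v=bwR^2/(K-1)^2$, so
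$$\alpha=\frac w{K-1},\qquad\lambda=R.\tag{7}$$
For $w=1$, the exponent $\alpha$ is continuous under small changes of the means. The ties are therefore not essential.

With many arms, failure becomes the typical outcome.

**Corollary 1.** *Consider the Gaussian instance with one arm of mean $0$, a target of mean $2$, and $K-2$ arms of mean $3$. There are absolute constants $B$ and $K_0$ such that, for all $T\ge K\ge K_0$, every attack strategy against AUCB fails with budget*
$$\min\{1.9^K\log T,\ T/10\}$$
*with $\bar{\mathbb P}$-probability greater than $1/2$. If $K/\log T\to\infty$, it fails with budget $T/10$ with probability at least $0.99-o(1)$. In contrast, the oracle attack has $\mathbb E[D]=\mathcal O(K\log T)$.*

*Proof:* See Appendix D.

For fixed $K$, a user can impose a polynomial loss without increasing the leading term of the regret.

**Corollary 2.** *For each $K$ there is a single bandit algorithm with both of the following properties.*

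1. *Without attack, its pseudo-regret on every $1$-sub-Gaussian instance is at most $(1+o(1))\sum_{i:\Delta_{i_O,i}>0}2\log T/\Delta_{i_O,i}$.*
2. *On every instance covered by Theorem 1, every attack strategy has $\bar{\mathbb E}[D]\ge T^{1-\alpha-o(1)}$.*

*Proof:* See Appendix D.

The constant in the first property is optimal for Gaussian arms [11]. By (7), the exponent in the second can be as large as $1-1/(K-1)$.

## IV. Attack on Arbitrary Algorithms and Cost Analysis

### A. Attack strategy

The matching attack is essentially the LCB attack of [1]. We exclude the target from the minimization and tune the confidence parameter $\delta\in(0,1)$ to the budget. Let $\ell(s)=\log(2s^2/\delta)$.

> **Algorithm 2: LCB attack with parameter $\delta$**
> 1. If $I_t=K$, set $I_t^0=K$.
> 2. Otherwise, let $I_t^0$ minimize $\hat\mu_j^0-\sqrt{2\ell(N_j^0)/N_j^0}$ over $j<K$. An arm with $N_j^0=0$ has index $-\infty$.

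The analysis in [1] follows the indices of UCB, so it does not apply to other users. We instead compare the entire interaction with the one on $\boldsymbol\mu^\circ$, where the attack is invisible. Ruling out one non-worst arm multiplies the likelihood ratio between the two by about $1/\delta$. A small $\delta$ thus makes the attacker's conclusion more reliable, but gives the user more evidence of the attack.

### B. Cost analysis

Consider any Gaussian instance in which the target is not a worst arm. Let $w$ be the number of worst arms, and let $b=K-1-w$. Run Algorithm 2 against an arbitrary user. Let $\mathbb P$ and $\mathbb P^\circ$ be the laws of $(I_t,I_t^0,r_t)_{t\le T}$ on $\boldsymbol\mu$ and on $\boldsymbol\mu^\circ$, and let $\Lambda=\mathrm d\mathbb P/\mathrm d\mathbb P^\circ$.

**Lemma 4.** *For every $\epsilon\in(0,1)$ there is a constant $c$, depending only on $\epsilon$ and on the set of positive values among $\Delta_{1,i_W},\dots,\Delta_{K-1,i_W}$, such that*
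$$\mathbb P\big(\Lambda>c^b\delta^{-b-\epsilon(K-1)}\big)\le2\delta^w.$$

*Proof:* See Appendix E.

This transfers the guarantee of the oracle attack to the LCB attack.

**Theorem 2.** *With $\epsilon$ and $c$ as in Lemma 4, for every bandit algorithm and every $A>0$, Algorithm 2 satisfies $|\mathcal C|\le T-N_K(T)$ and*
$$\mathbb P\big(T-N_K(T)>A\big)\le2\delta^w+c^b\delta^{-b-\epsilon(K-1)}\frac MA,\tag{8}$$
$$\mathbb E[T-N_K(T)]\le2\delta^wT+c^b\delta^{-b-\epsilon(K-1)}M.\tag{9}$$

*Proof:* See Appendix F.

The right choice of $\delta$ requires no knowledge of the instance or of the user.

**Corollary 3.** *Fix the instance and a user with $M=\mathcal O(\log T)$.*

1. *Let $x>1$, $x\log T\le T/10$ and $\delta=x^{-1/(K-1)}$. For every $\epsilon\in(0,1)$, Algorithm 2 fails with budget $x\log T$ with probability $\mathcal O(x^{-w/(K-1)+\epsilon})$, uniformly in $T$.*
2. *With $\delta=T^{-1/(K-1)}$, it has $\mathbb E[D]\le T^{1-w/(K-1)+o(1)}$.*

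*Proof:* See Appendix F.

By (7), these exponents match Theorem 1 and Corollary 2 on every two-level instance. Since $w\ge1$ always, the optimal worst-case exponent of the expected loss over Gaussian instances is exactly $1-1/(K-1)$.

The exponential growth in Corollary 1 is also of the right form. On that instance, take $\delta=1/8$ and $\epsilon=1/2$, so that $c$ is an absolute constant. Then (8) is at most $1/2$ for some $A=e^{\mathcal O(K)}M$. This budget therefore suffices whenever it is at most $T/10$.

## V. Numerical Examples

The table gives the exponent of $T$ in the expected loss, computed from (4) and Corollary 3. The last two rows are the mean vectors used in the experiments of [1]. The exponents do not depend on $\sigma$.

| Non-target means | Target mean | Lower bound | Upper bound |
|---|---|---|---|
| $0,\ 1$ | any value in $[1/4,1)$ | $1/2$ | $1/2$ |
| $0$ and eight arms at $3$ | $2$ | $8/9$ | $8/9$ |
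| $0.1,\ 0.3,\ 0.4,\dots,1.0$ | $0.2$ | $63/94$ | $8/9$ |
| $0.1,\dots,0.5,\ 0.7,\dots,1.0$ | $0.6$ | $4/189$ | $8/9$ |

In the third row, measured in units of $0.1$, we have $d=44/9$, $v=620/81$ and $u=2$, so $\alpha=31/94$. This is the instance on which [1] demonstrates a logarithmic-cost attack against UCB. Against the user of Corollary 2, every attack that does not know the order of the arms has expected loss above $T^{2/3}$ for large $T$. These statements are asymptotic. The constants $B_0$ and $x_0$ are large, and we have not optimized them.

## VI. Conclusion

The logarithmic-cost attack of [1] cannot be extended from UCB to all logarithmic-regret algorithms. For Gaussian arms, not knowing the worst arm raises the worst-case budget by a factor exponential in $K$, and raises the expected loss from $\mathcal O(\log T)$ to $T^{1-1/(K-1)\pm o(1)}$. A retuned LCB attack attains both rates.

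The exact exponent remains open outside the two-level family, and we have no lower bound when $d\le0$. Our lower bound also uses the excess variance of Gaussian mixtures. It makes no claim about Bernoulli arms, whose mixtures are again Bernoulli.

## Appendix A: Proof of Lemma 1

If $n\ge T$, then $\mathbb E[N_i(T)]\le n/K\le B^4L$. So assume $n<T$.

We use the following case of the inequality in [13]. If $\xi_1,\dots,\xi_N$ are independent, centered and $1$-sub-Gaussian, then for $y>0$,
$$\mathbb P\Big(\sum_s\xi_s^2>N+2\sqrt{Ny}+2y\Big)\le e^{-y}.$$

Draw the reward sequence of each arm in advance. Let $\mathcal E_1$ be the event that, for every arm $i$ and every integer $N\in[L,T]$, the first $N$ rewards of arm $i$ satisfy two conditions. Their mean is within $3\sqrt{L/N}$ of $\mu_i$, and their mean squared deviation from $\mu_i$ is at most $1+12\sqrt{L/N}$. The sub-Gaussian tail bound and the inequality above with $y=4L$ give
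$$\mathbb P(\mathcal E_1^c)\le KT(2T^{-9/2}+T^{-4})\le1/T.$$

Suppose that $\mathcal E_1$ holds, and consider a round after the probe. Since $N_J\ge L$ and $B\ge3$, we have $U_J\ge\mu_J$, and hence $H(U_J)\le H(\mu_J)$.

If (2) fails, the arm pulled has $N_i<H(\mu_J)$. If (2) holds, all counts are at least $L$, so (3) holds as well. A suboptimal arm $i$ is then pulled only if
$$\mu_i+2B\rho_i\ge U_i\ge U_{i_O}\ge\mu_{i_O},$$
which implies $N_i\le4B^2L/\Delta_{i_O,i}^2$. Thus on $\mathcal E_1$,
$$N_i(T)\le n\mathbf 1\{J=i\}+H(\mu_J)+\frac{4B^2L}{\Delta_{i_O,i}^2}+1.$$

The variable $Y_s=(S_s-s\mu_J)_+^2/(2s)$ satisfies $\mathbb P(Y_s>y)\le e^{-y}$, so $\mathbb E[e^{(1-1/B)Y_s}]\le B$. Bounding the maximum in (1) by a sum gives $\mathbb E[H(\mu_J)]\le2BL$. Therefore
$$\mathbb E[N_i(T)]\le\frac{4B^2L}{\Delta_{i_O,i}^2}+\frac{B^4L+1}3+2BL+2.$$
The last three terms sum to at most $B^4L$, because $B\ge3$ and $L\ge1$. ∎

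## Appendix B: Proof of Lemma 2

Write $r_t=\mu_K+X_t+\xi_t$, where $X_t=\mu_{I_t^0}-\mu_K$ and $\xi_t$ is standard Gaussian noise. Then
$$|X_t|\le R,\qquad X_t\in(-\infty,-\kappa]\cup\{0\}\cup[g,\infty).\tag{10}$$

*Concentration.* For each arm $i$, list the pairs $(X_t,\xi_t)$ from the rounds with $I_t=i$. Extend the list with $X=0$ and fresh standard Gaussian noise. Each noise term is standard Gaussian conditionally on the earlier pairs and the current $X$.

Let a bar denote the average over the first $N$ entries, and let $\rho=\sqrt{L/N}$. Let $\mathcal E_2$ be the event that, for all $i$ and all integers $N\in[L,T]$,
$$|\bar\xi|\le3\rho,\qquad|\overline{X\xi}|\le3R\rho,\qquad\overline{\xi^2}\ge1-4\rho.$$
Each of the first two inequalities fails with probability at most $2T^{-9/2}$, by the sub-Gaussian martingale tail bound. The third fails with probability at most $T^{-4}$, since $\mathbb P(\chi_N^2\le N-2\sqrt{Ny})\le e^{-y}$ by [14, Lemma 1]. Hence $\mathbb P_\pi(\mathcal E_2^c)\le5T^{-2}\le1/T$.

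Assume that $\mathcal E_2$ holds, that $J\ne K$, and that the attack succeeds with budget $T/10$. Consider the last round in which the user chooses $K$. This round comes after the probe. Just before it,
$$N_K\ge0.9T-1\ge0.8T,\qquad N_i\le0.1T\quad(i\ne K).\tag{11}$$
Arm $K$ is therefore not a least-pulled arm. So (2) and (3) hold in this round, and $U_K\ge U_i$ for all $i$. In particular $\rho_i\le1$ for all $i$.

*The mixtures are nearly pure.* Let $m_i$ and $V_i$ be the empirical mean and variance of the $N_i$ values of $X$ listed for arm $i$. Then
$$\hat v_i=V_i+2(\overline{X\xi}-m_i\bar\xi)+\overline{\xi^2}-\bar\xi^2\ge V_i-12R\rho_i+1-13\rho_i.$$
Together with (3), this gives
$$V_i\le(25+12R)\rho_i=c_1g\rho_i/2.\tag{12}$$

*The target.* Since $|\mathcal C|\le T/10$, at least half of the values of $X$ for arm $K$ are zero. The Cauchy–Schwarz inequality gives $m_K^2\le\overline{X^2}/2$, and so $\overline{X^2}\le2V_K$. By (10), $X\le X^2/g$. Hence $m_K\le2V_K/g\le c_1\rho_K$, and
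$$U_K\le\mu_K+(c_1+3+B)\rho_K\le\mu_K+\tfrac43B\rho_K.$$

*The other arms.* Let $i\ne K$. By (11), $\rho_i>2\rho_K$. Also $\mu_K+m_i+(B-3)\rho_i\le U_i\le U_K$. It follows that
$$m_i<-(B/3-3)\rho_i\le-c_1\rho_i.\tag{13}$$
By (10), $X(X+\kappa)\ge0$. Averaging this, and using (12) and $g\le\kappa$, we obtain
$$(-m_i)(m_i+\kappa)\le V_i\le c_1\kappa\rho_i/2.\tag{14}$$
Inequalities (13) and (14) imply $m_i+\kappa<\kappa/2$, that is, $-m_i>\kappa/2$. Applying (14) again gives $m_i+\kappa\le c_1\rho_i$.

Take $i=J$. Since $N_J\ge n$, we have $\rho_J\le B^{-2}$. Therefore
$$U_J\le\mu_-+(c_1+3+B)\rho_J\le\mu_-+2/B.$$
By (2), the user has chosen the best arm at least $H(\mu_-+2/B)$ times.

Let $f$ be the fraction of those rounds that were attacked. Then $m_{i_O}\ge\Delta_{i_O,K}-fR\ge g-fR$. Since $i_O\ne K$, (13) gives $m_{i_O}<0$. Hence $f>g/R$, which proves the lemma. ∎

## Appendix C: Proof of Lemma 3

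Fix $J$. The user chooses $J$ in all of the first $s_0$ rounds. Let $\mathbb Q$ be the law obtained by running the same attack strategy on an auxiliary Gaussian instance. In it, every non-target arm has mean $\mu_-+d+\alpha\lambda$, and the target has mean $\mu_K+\alpha\lambda$. The law $\mathbb Q$ does not depend on $\pi$.

Let $a(i)=a_1$ for $i<K$ and $a(K)=a_2$. Define the stopping time
$$\tau=\min\Big\{s:\sum_{t\le s}a(I_t^0)\ge z\Big\}.$$
Then $1\le\tau\le s_0$ and $\sum_{t\le\tau}a(I_t^0)\le z+a_{\max}$. Let $F$ be the event that the inequality in (5) holds at $s=\tau$.

*The event is likely under $\mathbb Q$.* Since $\lambda=u+\alpha\lambda$, the definitions of $a_1$ and $a_2$ give
$$\lambda(r_t-\mu_-)-\lambda^2/2=a(I_t^0)+\lambda\xi_t,$$
where $\xi_t$ is the standard Gaussian noise under $\mathbb Q$. The left side of (5) at $s=\tau$ is therefore at least $z+\lambda\sum_{t\le\tau}\xi_t$. The stopped sum has mean zero and second moment $\mathbb E_{\mathbb Q}[\tau]\le s_0$. Chebyshev's inequality gives $q:=\mathbb Q(F)\ge1-\zeta$.

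*The divergence is small.* Restrict all laws to the history up to $\tau$. Let $\theta_i$ be the mean of arm $i$ under $\mathbb Q$, and let $\mu_i^\pi$ be its mean under $\mathbb P_\pi$. The attacker's rule is the same under both laws, so it cancels from the likelihood ratio. Optional stopping gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P_\pi)=\mathbb E_{\mathbb Q}\sum_{t\le\tau}\tfrac12\big(\theta_{I_t^0}-\mu^\pi_{I_t^0}\big)^2.$$
By (4), $\alpha\lambda(2d-u)=v$. For $i<K$, the average of $\frac12(\theta_i-\mu_i^\pi)^2$ over $\pi$ is therefore
$$\tfrac12(\alpha^2\lambda^2+v)=\alpha a_1.$$
For $i=K$ it is $\frac12\alpha^2\lambda^2$, which is at most $\alpha a_2$ because $u\le2\kappa$. Averaging over $\pi$ inside the $\mathbb Q$-expectation, and using convexity of relative entropy, we obtain
$$\mathrm{KL}(\mathbb Q\|\bar{\mathbb P})\le\alpha\,\mathbb E_{\mathbb Q}\sum_{t\le\tau}a(I_t^0)\le\alpha(z+a_{\max}).$$

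*Change of measure.* Let $p=\bar{\mathbb P}(F)$. The data processing inequality and $q\ge1-\zeta\ge1/2$ give
$$\mathrm{KL}(\mathbb Q\|\bar{\mathbb P})\ge q\log\frac1p-h(q)\ge(1-\zeta)\log\frac1p-h(\zeta).$$
Combining the last two displays proves the lemma. ∎

## Appendix D: Proofs of Theorem 1 and Corollaries 1 and 2

*Theorem 1.* If $n>T/10$, the attack fails whenever $J\ne K$, and (6) follows. So assume $n\le T/10$. Choose $\zeta\in(0,1/2]$, depending only on $\epsilon$, such that
$$\frac{1+\epsilon/2}{1-\zeta}\le1+\frac{3\epsilon}4,\qquad e^{-h(\zeta)/(1-\zeta)}\ge1-\epsilon.$$
Take $x_0\ge e$ and set $z=(1+\epsilon/2)\log x$. Since $x\le T$, we have $s_0\le2\beta L+1$. For $B_0$ large in terms of $\beta$, this is at most $n$, and the condition of Lemma 2 holds.

Choose $x_0$ so that also $\beta/(1-\zeta)\le(\epsilon/4)\log x_0$. By Lemma 3, the probability that $J\ne K$ and (5) holds is at least
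$$(1-1/K)(1-\epsilon)\,x^{-(1+\epsilon)\alpha}.\tag{15}$$

For every real $y$, we have $y_+^2/(2s)\ge\lambda y-s\lambda^2/2$. Apply this with $y=S_s-s(\mu_-+2/B)$. On the event (5),
$$\log\frac{H(\mu_-+2/B)}L\ge\Big(1-\frac1B\Big)\Big(z-\lambda\sqrt{\frac{s_0}\zeta}-\frac{2\lambda s_0}B\Big)-2\log s_0.$$
Since $s_0\le\beta z+1$ and $z\ge1$, the right side is at least $z-c_2z/B-c_2\sqrt z$, where $c_2$ depends only on $\beta$ and $\epsilon$. After increasing $B_0$ and $x_0$, this is at least $\log x+2\log\beta$ for all $B\ge B_0$ and $x\ge x_0$. As $R/g\le\beta^2$, we conclude that
$$\frac gR\,H(\mu_-+2/B)\ge xL.$$
Outside the exceptional event of Lemma 2, success with budget $xL\le T/10$ would now imply $|\mathcal C|>xL$, a contradiction. Subtracting $1/T$ from (15) gives (6). ∎

*Corollary 1.* The instance is two-level with $w=1$. It has $g=1$, $R=\lambda=3$, $a_1=9/2$ and $a_2=3/2+9/(K-1)$. So $\beta=6$ works for every $K$.

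Apply Theorem 1 with $\epsilon=0.01$ and $x=\min\{1.9^K,T/(10L)\}$. Since $T\ge K$, we have $x\ge x_0$ for large $K$. The right side of (6) is at least
$$0.99\Big(1-\frac1K\Big)1.9^{-1.01K/(K-1)}-\frac1K,$$
which tends to $0.99\cdot1.9^{-1.01}>0.51$.

For the second claim, take $x=T/(10L)$ and note that $x^{-1.01/(K-1)}\to1$. The oracle bound follows from Lemma 1. ∎

*Corollary 2.* By [15, Theorem 8.1], there is a UCB algorithm that has the first property on all $1$-sub-Gaussian instances. Let $B=\max\{3,\log\log T\}$. Run AUCB with probability $B^{-5}$, and run that UCB algorithm otherwise. By Lemma 1, AUCB contributes $\mathcal O(L/B)=o(\log T)$ to the regret, so the first property is preserved.

Fix $\epsilon\in(0,1)$ with $(1+\epsilon)\alpha<1$. For large $T$, Theorem 1 applies with $x=T/(10L)$, conditionally on AUCB being selected. Failure with budget $T/10$ implies $D>T/10$. Hence
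$$\bar{\mathbb E}[D]=\Omega\big(B^{-5}T^{1-(1+\epsilon)\alpha}\big).$$
Since $\epsilon$ can be arbitrarily small, the second property follows. ∎

## Appendix E: Proof of Lemma 4

If $b=0$, then $\Lambda=1$, so assume $b\ge1$. For $j<K$, write $\Delta_j=\Delta_{j,i_W}$. Under $\mathbb P$, let $\mu_j+\xi_{j,s}$ be the $s$th reward generated by arm $j$. The $\xi_{j,s}$ are independent standard Gaussians, drawn in advance. Set $G_{j,s}=\sum_{k\le s}(\Delta_j+\xi_{j,k})$ and $n_j=N_j^0(T)$.

The rules of the user and the attacker cancel from the likelihood ratio, so
$$\log\Lambda=\sum_{j<K:\,\Delta_j>0}\Big(\Delta_jG_{j,n_j}-\frac{n_j\Delta_j^2}2\Big).\tag{16}$$

Let $\tau_j$ be the first $s\ge1$ with $G_{j,s}>\sqrt{2s\ell(s)}$. This is the first sample size at which the index of arm $j$ exceeds $\mu_{i_W}$. For a worst arm,
$$\mathbb P(\tau_j<\infty)\le\sum_{s\ge1}e^{-\ell(s)}\le\delta.$$
By independence, with probability at least $1-\delta^w$ some worst arm has index at most $\mu_{i_W}$ at all times. On this event, $n_j\le\tau_j$ for every $j<K$.

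Fix $j<K$ with $\Delta_j>0$. For $1\le s<\tau_j$, the arithmetic–geometric mean inequality gives
$$\Delta_jG_{j,s}\le\Delta_j\sqrt{2s\ell(s)}\le(1+\epsilon)\ell(s)+\frac{s\Delta_j^2}{2(1+\epsilon)}.$$
Hence
$$\Delta_jG_{j,s}-\frac{s\Delta_j^2}2\le(1+\epsilon)\ell(s)-\frac{\epsilon s\Delta_j^2}4.\tag{17}$$
Define
$$\Gamma_j=\sup_{s\ge1}\Big\{2\log(2s^2)-\frac{\epsilon(s-1)\Delta_j^2}4+\frac{\Delta_j^2}2+\Delta_j|\xi_{j,s}|\Big\}\ge0.$$

If $n_j\le\tau_j$, the $j$th term of (16) is at most $(1+\epsilon)\log(1/\delta)+\Gamma_j$. For $n_j\le1$ this is immediate. For $n_j\ge2$, apply (17) with $s=n_j-1$ and add the last increment, which equals $\Delta_j^2/2+\Delta_j\xi_{j,n_j}$.

The variables $\Gamma_j$ are independent, and their laws do not depend on $\delta$, $T$ or the user. Moreover,
$$\mathbb E[e^{\Gamma_j/\epsilon}]\le\mathbb E\big[e^{(\Delta_j^2/2+\Delta_j|\xi_{j,1}|)/\epsilon}\big]\sum_{s\ge1}(2s^2)^{2/\epsilon}e^{-(s-1)\Delta_j^2/4}<\infty.$$
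Let $c=\max_j(\mathbb E[e^{\Gamma_j/\epsilon}])^\epsilon$. Markov's inequality gives
$$\mathbb P\Big(e^{\sum_j\Gamma_j}>c^b\delta^{-\epsilon w}\Big)\le\delta^w.$$
Thus, with probability at least $1-2\delta^w$,
$$\Lambda\le\delta^{-(1+\epsilon)b}c^b\delta^{-\epsilon w}=c^b\delta^{-b-\epsilon(K-1)}.\qquad∎$$

## Appendix F: Proofs of Theorem 2 and Corollary 3

*Theorem 2.* Let $Z=T-N_K(T)$. Target pulls are never attacked, so $|\mathcal C|\le Z$.

On $\boldsymbol\mu^\circ$, Algorithm 2 only exchanges arms that have the same reward distribution. The user's observations then have the same law as without attack, so $\mathbb E^\circ[Z]=M$. With $y=c^b\delta^{-b-\epsilon(K-1)}$,
$$\mathbb E[Z\mathbf 1\{\Lambda\le y\}]=\mathbb E^\circ[Z\Lambda\mathbf 1\{\Lambda\le y\}]\le yM.$$
Lemma 4 and Markov's inequality give (8). Lemma 4 and $Z\le T$ give (9). ∎

*Corollary 3.* If $Z\le xL\le T/10$, the attack succeeds with budget $xL$. For $\delta=x^{-1/(K-1)}$ and $A=xL$, the right side of (8) equals
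$$2x^{-w/(K-1)}+c^b\frac ML\,x^{-w/(K-1)+\epsilon}.$$
This proves the first claim. For $\delta=T^{-1/(K-1)}$, inequality (9) and $D\le2Z$ give
$$\mathbb E[D]\le4T^{b/(K-1)}+2c^bM\,T^{b/(K-1)+\epsilon}.$$
This holds for every $\epsilon\in(0,1)$, which proves the second claim. ∎
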